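# Optimal Generalization Bounds for Structured Prediction by Conditional Risk Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Estimated conditional risk minimization (ECRM) fits the conditional risk of each candidate output by kernel ridge regression and predicts the output with the smallest fit. We bound the gap between its risk and its empirical ramp risk, for arbitrary bounded losses and output spaces. Let $m$ be the sample size, $\rho$ the margin, and $D$ the ratio of the kernel bound to the regularization parameter. At fixed confidence the gap is $O(D/(\rho m)+m^{-1/2})$, and this is optimal. The bound of Goh and Jaillet has order $D^{3/2}/(\rho\sqrt m)$, and the sharpest uniform stability theorem improves that term only to $D^{3/2}/(\rho m)$. We also give a bound in terms of the observed leverage scores, whose leading term is attained exactly for every kernel and input distribution. For small margins, it yields the optimal exponent for the probability of a constant gap.

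## 1. Introduction

In structured prediction the outputs are objects such as hierarchies, rankings or flows, and the loss is dictated by the application. Guarantees are therefore most useful when they ask little of either. Goh and Jaillet (2016, Theorem 4.2) gave such a guarantee for ECRM. Suppose that the loss is at most $L$, the kernel is at most $\kappa$, and the regularization parameter is $\lambda\le\kappa$. Put $D=\kappa/\lambda$ and $p=\ln(e/\delta)$. With probability $1-\delta$, the risk exceeds the empirical ramp risk by $O(LD^{3/2}\rho^{-1}\sqrt{p/m})$.

Their proof shows that the ramp loss is uniformly stable with coefficient $O(LD^{3/2}/(\rho m))$. The optimal generalization bound for uniformly stable algorithms is now known (Nguyen-Cung and Nguyen, 2026a,b; Dewasurendra, 2026). It improves the guarantee to

$$O\Big(L\,\frac{D^{3/2}p}{\rho m}+L\sqrt{\frac pm}\Big). \tag{1}$$

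To our knowledge this is the best available bound in this generality. Uniform stability can give no more, because the coefficient really has order $D^{3/2}$ (Section 2.3). This leaves two questions:

1. *How large can the generalization gap of ECRM be, as a function of $D$, $\rho$ and $m$?*
2. *Which property of the observed sample controls it?*

For the first question, we replace $D^{3/2}$ by $D$ in (1) and prove a matching lower bound at fixed confidence (Theorems 3.1 and 3.3). For the usual choice $\lambda=m^{-1/2}$, with the other parameters fixed, the original bound is vacuous, (1) gives $m^{-1/4}$, and ours gives $m^{-1/2}$.

For the second question, we show that the leading term is the average of the ridge leverage scores, divided by $\rho$ and clipped at one (Theorem 3.2). Its coefficient is exactly $L$, and the remainder is governed by the empirical effective dimension. Section 2 sets up the problem, Section 3 states the results, and the Appendix proves them.

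## 2. Estimated Conditional Risk Minimization

### 2.1 Preliminaries

Let $\ell:\mathcal Y\times\mathcal Y\to[0,L]$ be a loss. Let $k$ be a kernel with a separable reproducing kernel Hilbert space, feature map $\phi$, and $k(x,x)\le\kappa$. The training set $S$ consists of $m$ i.i.d. examples $z_i=(x_i,y_i)$. Following Goh and Jaillet, we take the extrema over $\mathcal Y$ below to be attained, and we assume that they can be selected measurably. We write $\|u\|_T^2=\langle u,Tu\rangle$. The letters $C,c$ denote positive universal constants.

For a finite collection $V$ of examples with features $\phi_b=\phi(x_b)$, define

$$A_V=m\lambda I+\sum_{b\in V}\phi_b\otimes\phi_b,\qquad f_{V,y}=A_V^{-1}\sum_{b\in V}\ell(y,y_b)\phi_b,\qquad \hat R_V(y|x)=\langle f_{V,y},\phi(x)\rangle .$$

The ridge $m\lambda$ stays fixed when $V$ changes. ECRM predicts a minimizer $\hat h(x)$ of $\hat R_S(\cdot|x)$. Equivalently, it minimizes $\sum_iw_i(x)\ell(\cdot,y_i)$, where $w(x)=(K+m\lambda I)^{-1}[k(x,x_i)]_i$ and $K$ is the Gram matrix. The ramp loss is

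$$L^\rho_V(x,y)=\max_{y'}\Big\{\ell(y',y)-\frac1\rho\Big(\hat R_V(y'|x)-\min_{y''}\hat R_V(y''|x)\Big)\Big\}\in[0,L].$$

We have $L_S^\rho(x,y)\ge\ell(\hat h(x),y)$ however ties are broken. We compare the risk $\mathfrak R=\mathbb E_{X,Y}\,\ell(\hat h(X),Y)$ with the empirical ramp risk $\hat{\mathfrak R}^\rho=\frac1m\sum_iL^\rho_S(z_i)$.

Throughout, $D=\kappa/\lambda\ge1$ and $\rho\in(0,1]$. For $D<1$ the known stability coefficient is already linear in $D$. For $\rho>1$ our bounds at $\rho=1$ apply, since $\hat{\mathfrak R}^\rho$ is nondecreasing in $\rho$.

### 2.2 Leverage Scores

Let $H=K(K+m\lambda I)^{-1}$, so that $H_{ij}=w_j(x_i)=\langle\phi_i,A_S^{-1}\phi_j\rangle$. Its diagonal entries are the ridge leverage scores. We use three summaries of them:

$$\Lambda=\frac1m\sum_i\min\Big\{1,\frac{H_{ii}}\rho\Big\},\qquad \hat d=1+\operatorname{tr}H,\qquad \hat N=1+m\max_iH_{ii}.$$

They satisfy $\rho m\Lambda\le\hat d\le\hat N\le 1+D$. We also use four elementary facts.

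* **(F1)** $\sum_{b\in V}\langle u,\phi_b\rangle^2\le\|u\|_{A_V}^2$ for every $u$.
* **(F2)** $\|f_{V,y}\|_{A_V}^2\le L^2|V|$. Indeed, the left side equals $\sum_b\ell(y,y_b)\langle f_{V,y},\phi_b\rangle$, and we apply Cauchy–Schwarz and (F1).
* **(F3)** $f_{V,y}-f_{W,y}=A_V^{-1}\sum_{b\in V\triangle W}\pm\big(\ell(y,y_b)-\langle f_{W,y},\phi_b\rangle\big)\phi_b$, with sign $+$ for $b\in V$. To check this, multiply by $A_V$.
* **(F4)** If $a\in V$ and $s=\|\phi_a\|^2_{A_V^{-1}}$, then $s<1$, $A_{V\setminus a}\succeq(1-s)A_V$ and $A_{V\setminus a}^{-1}\phi_a=A_V^{-1}\phi_a/(1-s)$.

**Proposition 2.1.** *For every sample, $\frac1m\sum_iL^\rho_{S\setminus i}(z_i)\le\hat{\mathfrak R}^\rho+L\Lambda$.*

*Proof.* By (F3), $\hat R_S(y|x_i)=(1-H_{ii})\hat R_{S\setminus i}(y|x_i)+H_{ii}\ell(y,y_i)$. Therefore

$$\hat R_S(y|x_i)-\min\hat R_S(\cdot|x_i)\le\hat R_{S\setminus i}(y|x_i)-\min\hat R_{S\setminus i}(\cdot|x_i)+LH_{ii}.$$

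This gives $L^\rho_{S\setminus i}(z_i)-L^\rho_S(z_i)\le LH_{ii}/\rho$. The difference is also at most $L$. ∎

This identifies the leading term. The main work is to pass from the leave-one-out average to the risk with high probability.

### 2.3 Related Work

#### 2.3.1 Uniform Stability

The bound of Bousquet and Elisseeff (2002) was sharpened by Feldman and Vondrák (2019) and by Bousquet, Klochkov and Zhivotovskiy (2020). Nguyen-Cung and Nguyen (2026a) removed the last logarithm, and then allowed a fixed matrix of worst-case sensitivities (2026b).

For ECRM those sensitivities are large. Take binary labels, the zero-one loss, the linear kernel on $\mathbb R^2$, $\lambda=1$ and $m\ge\max\{2,D\}$. Let $m-1$ examples equal $(e_1,+1)$, and change the last from $(0,+1)$ to $(\sqrt{D/2}\,(e_1+e_2),-1)$. By (F3) and (F4), the difference $\hat R(-1|x)-\hat R(+1|x)$ at $x=\sqrt D\,e_2$ moves from $0$ to at most $-D^{3/2}/(12m)$. The ramp loss at $(x,-1)$ thus changes by at least $\min\{1,D^{3/2}/(12\rho m)\}$.

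#### 2.3.2 Structured Prediction and Kernel Methods

The margin bounds of Cortes et al. (2016) and Mustafa et al. (2021) depend on a feature representation or factor graph for the outputs. Ciliberto, Rosasco and Rudi (2016, 2020) and Cabannes, Rudi and Bach (2021) bound the excess risk of the same estimator. That is a different guarantee, and it requires a Hilbert space embedding of the loss and regularity of the distribution. We assume neither.

The identity behind Proposition 2.1 is classical (Golub, Heath and Wahba, 1979). Zhang (2003) used leave-one-out analysis to bound the expected risk of kernel methods. The role of the sum and the maximum of the leverage scores in regression is discussed by Bach (2013) and El Alaoui and Mahoney (2015).

## 3. Statistical Properties

Fix $\lambda$, $\rho$ and $\delta\in(0,1)$, and let $p=\ln(e/\delta)$. Our first bound is linear in $D$.

**Theorem 3.1.** *For every $\eta\in(0,1]$, with probability at least $1-\delta$,*

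$$\mathfrak R\le(1+\eta)\hat{\mathfrak R}^\rho+\frac{CL}{m}\left[\frac p\eta+\min\Big\{\frac{Dp}{\rho},\ \hat N\Big(\frac p\rho+\ln m\Big)\Big\}\right].$$

*In particular, taking $\eta=\min\{1,\sqrt{p/m}\}$, with probability at least $1-\delta$,*

$$\mathfrak R\le\hat{\mathfrak R}^\rho+CL\left(\frac{Dp}{\rho m}+\sqrt{\frac pm}\right). \tag{2}$$

The second bound involves neither $\kappa$ nor the largest leverage score. Let $\psi(u)=\sqrt{u\ln(e+1/u)}$, an increasing function that tends to $0$ with $u$.

**Theorem 3.2.** *With probability at least $1-\delta$,*

$$\mathfrak R\le\hat{\mathfrak R}^\rho+L\Lambda+CL\left[\psi\Big(\frac{p\sqrt{\hat d}}{\rho m}\Big)+\frac{\hat d\,(p+\ln m)}{m}\right].$$

Here the confidence parameter is divided by $\rho m/\sqrt{\hat d}$, whereas in (1) it is divided by $\rho m/D^{3/2}$. The next theorem gives three senses in which these bounds are sharp.

**Theorem 3.3.**

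1. *For every kernel, input distribution, $\lambda$, $\rho$ and $m$, there are an output space, a loss and a label distribution such that $\mathfrak R=\hat{\mathfrak R}^\rho+L\Lambda$ almost surely.*
2. *For all $D$, $\rho$ and $m$, there is a problem in which, with probability greater than $1/12$,*
$$\mathfrak R-\hat{\mathfrak R}^\rho\ge\frac L8\min\Big\{1,\frac D{\rho m}+\frac1{\sqrt m}\Big\}.$$
3. *Let $D\ge1024$ be a power of two and let $\rho\le D^{-1/2}$. For every sufficiently large multiple $m$ of $D$, there are a problem and a tie-breaking rule such that*
$$\mathbb P(\mathfrak R-\hat{\mathfrak R}^\rho\ge L/10)\ge\exp(-200\rho m/\sqrt D).$$

By part 2, the bound (2) is optimal for every fixed $\delta\le1/12$.

Part 1 determines the leading constant. Suppose that $\delta$ is fixed, $\hat d\to\infty$, $\hat d/(\rho m)$ stays bounded, and $\hat d\ln m=o(m)$. Then the remainder in Theorem 3.2 vanishes, so the worst-case gap is $L\Lambda+o(L)$, whatever the kernel and the input distribution.

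Part 3 determines the large-deviation exponent. For $\rho\le D^{-1/2}$ and large $m$, Theorem 3.2 with $p=c\rho m/\sqrt D$ bounds the probability of a gap of $L/10$ by $e\cdot\exp(-c\rho m/\sqrt D)$. The exponent therefore has order $\rho m/\sqrt D$, which is $D$ times the exponent given by (1).

## 4. Conclusions and Future Work

We have determined the worst-case generalization gap of ECRM at fixed confidence. We have also found its leading constant in high dimension, and its large-deviation exponent for small margins. We have not determined the joint dependence on accuracy and confidence between these regimes, and we do not know whether the terms containing $\ln m$ are necessary. Two of our lower-bound constructions use large output spaces, so particular losses may admit smaller bounds.

## Appendix A: Proofs

By scaling, take $L=1$. It suffices to prove Theorems 3.1 and 3.2 for every $p\ge1$ with failure probability $20e^{-p}$, and then to replace $p$ by $p+3$. We in fact bound $\bar{\mathfrak R}=\mathbb E_zL^\rho_S(z)$, which is at least $\mathfrak R$.

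### A.1 Symmetrization

We use a supersample, as in Steinke and Zakynthinou (2020). Draw $2m$ independent examples indexed by $a\in[m]\times\{\pm\}$, and independent uniform signs $\epsilon_1,\dots,\epsilon_m$. The training set is $S=S_\epsilon=\{(i,\epsilon_i)\}$. The other examples $z_i'$, with features $\phi_i'$, form an independent *ghost* sample. For $J\subseteq[m]$, let $J^\pm=J\times\{\pm\}$, and abbreviate $\{i\}^\pm$ to $i^\pm$. Define

$$g_a(\epsilon)=L^\rho_{S_\epsilon\setminus a}(z_a),\qquad q_i=g_{(i,-)}-g_{(i,+)},\qquad v_a(\epsilon)=A_{S_\epsilon\setminus a}^{-1}\phi_a,$$

where $S_\epsilon\setminus a=S_\epsilon$ if $a$ is a ghost. Put $F=\sum_iL^\rho_{S\setminus i}(z_i)$ and $F'=\sum_iL^\rho_S(z_i')$. Then

$$\sum_i\epsilon_iq_i=F'-F,\qquad\sum_iq_i^2\le F'+F,\qquad F\le m(\hat{\mathfrak R}^\rho+\Lambda). \tag{3}$$

We can write $g_a=\Psi_{a1}-\Psi_{a0}$, where

$$\Psi_{a\sigma}(\epsilon)=\max_y\big\{\sigma\ell(y,y_a)-\rho^{-1}\langle f_{S_\epsilon\setminus a,y},\phi_a\rangle\big\}. \tag{4}$$

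If $\epsilon$ and $\epsilon'$ differ exactly on $J$, then (F3) gives, for every $y$,

$$|\langle f_{S_\epsilon\setminus a,y}-f_{S_{\epsilon'}\setminus a,y},\phi_a\rangle|\le\sum_{b\in J^\pm\setminus a}|\langle v_a(\epsilon),\phi_b\rangle|\,\big(1+|\langle f_{S_{\epsilon'}\setminus a,y},\phi_b\rangle|\big). \tag{5}$$

The term $b=a$ is absent. This matters, because the diagonal terms alone can contribute order $D^{3/2}$.

### A.2 Proof of Theorem 3.1

The proof rests on two lemmas, proved in Sections A.2.1 and A.2.2. The first is an inequality on the cube.

**Lemma A.1.** *Let $q:\{\pm1\}^n\to[-1,1]^n$ and $E\subseteq\{\pm1\}^n$. Suppose that each $\epsilon\in E$ has a nonnegative matrix $B$ whose column sums, trace and Frobenius norm are at most $\beta$, and such that*

$$|q_i(\epsilon)-q_i(\epsilon')|\le\sum_{j:\epsilon_j\ne\epsilon_j'}B_{ij}\qquad\text{for all }i\text{ and all }\epsilon'\in E.$$

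*Then $\mathbb E\big[1_E\prod_i(1+t\epsilon_iq_i)\big]\le2$ for $0<t\le\min\{1/2,1/(8\beta)\}$.*

The second applies it to ECRM. With the convention $0/0=0$, let $\mathcal D$ be the event

$$\sum_i\frac{|\langle\phi_i',A_S^{-1}\phi_i\rangle|}{\|\phi_i'\|_{A_S^{-1}}}\le4\sqrt m .$$

Given $S$, the ghosts are i.i.d., so (F1) and Cauchy–Schwarz bound the mean of this sum by $\sqrt m$. Hence $\mathbb P(\mathcal D\mid S)\ge3/4$.

**Lemma A.2.** *Fix the $2m$ examples, a set $\mathcal I\subseteq[m]$, and the signs outside $\mathcal I$. Let $T\succ0$ and $N\ge1$ satisfy $\|\phi_a\|^2_{T^{-1}}\le N/m$ for all $a\in\mathcal I^\pm$. With probability at least $1-4e^{-p}$ over the remaining signs, if $A_S\succeq T$ and $\mathcal D$ holds, then*

$$(1-\eta/8)F'\le(1+\eta/8)F+Cp\Big(\frac1\eta+\frac N\rho\Big)+m-|\mathcal I|.$$

We apply Lemma A.2 twice. The first choice is $\mathcal I=[m]$, $T=m\lambda I$ and $N=D$, for which $A_S\succeq T$ always holds.

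For the second choice, fix the $2m$ examples. Let $\theta$ be the smallest number such that $\mathcal Q=\{\epsilon:\max_iH_{ii}\le\theta\}$ has probability at least $e^{-p}$. Then $\hat N\ge1+m\theta$ with probability at least $1-e^{-p}$. If $32\theta(p+\ln2m)>1$, this makes (6) below trivial for the second term of the minimum. So assume $32\theta(p+\ln2m)\le1$.

Let $\mathcal I$ be the set of coordinates that take both values on $\mathcal Q$. Since $2^{-(m-|\mathcal I|)}\ge e^{-p}$, we have $m-|\mathcal I|\le2p$. Let $V=\bigcup_{\epsilon\in\mathcal Q}S_\epsilon$. Every $a\in V$ lies in some $S_\epsilon\subseteq V$ with $\epsilon\in\mathcal Q$, so $\|\phi_a\|^2_{A_V^{-1}}\le\theta$. The set $V$ consists of $\mathcal I^\pm$ and at most $2p$ further examples. Hence

$$A_{\mathcal I^\pm}\succeq(1-2p\theta)A_V\succeq A_V/2.$$

For $a\in\mathcal I^\pm$, let $P_a=A_{\mathcal I^\pm}^{-1/2}(\phi_a\otimes\phi_a)A_{\mathcal I^\pm}^{-1/2}$, so that $\|P_a\|\le2\theta$ and $\sum_aP_a\preceq I$. The operators $X_i=P_{(i,+)}-P_{(i,-)}$ act on a common space of dimension at most $2m$, and $\sum_iX_i^2\preceq2\sum_aP_a^2\preceq4\theta I$.

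For self-adjoint matrices of dimension $n$, the matrix Rademacher inequality states that $\mathbb P(\lambda_{\min}(\sum\epsilon_iX_i)\le-s)\le n\exp(-s^2/(2\|\sum X_i^2\|))$ (Tropp, 2015, Theorem 4.6.1). Taking $s=1/2$, we obtain with probability at least $1-e^{-p}$

$$A_S\succeq A_{\mathcal I^\pm}^{1/2}\Big(\tfrac12I+\tfrac12\sum_{i\in\mathcal I}\epsilon_iX_i\Big)A_{\mathcal I^\pm}^{1/2}\succeq\tfrac14A_{\mathcal I^\pm}.$$

We may therefore apply Lemma A.2 with $T=A_{\mathcal I^\pm}/4$ and $N=1+8m\theta$. On the event $\hat N\ge1+m\theta$ we have $N\le8\hat N$.

Combining the two choices, outside an event of probability $10e^{-p}$, the event $\mathcal D$ implies

$$(1-\eta/8)F'\le(1+\eta/8)F+C\Big[\frac p\eta+\min\Big\{\frac{Dp}\rho,\hat N\Big(\frac p\rho+\ln m\Big)\Big\}\Big]. \tag{6}$$

Given $S$, the sum $F'$ has mean $m\bar{\mathfrak R}$ and variance at most $m\bar{\mathfrak R}$. By Chebyshev's inequality, with conditional probability at least $3/4$,

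$$F'\ge m\bar{\mathfrak R}-2\sqrt{m\bar{\mathfrak R}}\ge(1-\eta/8)m\bar{\mathfrak R}-8/\eta .$$

This and $\mathcal D$ hold together with conditional probability at least $1/2$. Together with (3) and (6) they imply the theorem, because $m\Lambda\le\min\{D,\hat N\}/\rho$ and $(1+\eta/8)(1-\eta/8)^{-2}\le1+\eta$. The set of samples $S$ that violate the theorem thus has probability at most $20e^{-p}$. ∎

#### A.2.1 Proof of Lemma A.1

We use the fixed-point counting argument of Nguyen-Cung and Nguyen (2026a). We count only points of $E$, and we replace their uniform sensitivity estimate by an expansion in cycles and trees.

Let $U_1,\dots,U_n$ be independent and uniform on $[-1,1]$. Call $\epsilon\in E$ *fixed* if $\epsilon_i(U_i+tq_i(\epsilon))>0$ for all $i$. This has probability $2^{-n}\prod_i(1+t\epsilon_iq_i)$. So we must show $\mathbb EZ\le2$, where $Z$ is the number of fixed points.

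Condition on $\epsilon$ being fixed. The $U_i$ remain independent, each uniform on an interval of length at least $1/2$. Suppose that $\epsilon'\in E$ differs from $\epsilon$ exactly on $J$ and is also fixed. Then for each $i\in J$, the variable $U_i$ lies between $-tq_i(\epsilon)$ and $-tq_i(\epsilon')$. With $M=2tB$, it follows that

$$\mathbb E[Z\mid\epsilon\text{ fixed}]\le\sum_{J\subseteq[n]}\prod_{i\in J}\sum_{j\in J}M_{ij}=\sum_J\ \sum_{\varphi:J\to J}\ \prod_{i\in J}M_{i\varphi(i)}. \tag{7}$$

Each component of the graph of $\varphi$ is a directed cycle with trees directed into its vertices. Let $\tau_j^{(r)}$ be the total weight of trees directed into $j$ with depth at most $r$. Then $\tau_j^{(0)}=1$ and

$$\tau_j^{(r)}\le\prod_i\big(1+M_{ij}\tau_i^{(r-1)}\big).$$

The column sums of $M$ are at most $1/4$, so induction gives $\tau_j^{(r)}\le e^{1/2}<2$. The components whose cycle has length $r$ therefore have total weight at most $2^r\operatorname{tr}(M^r)/r$. Moreover $\operatorname{tr}(M^r)\le4^{-r}$, by the trace bound for $r=1$ and the Frobenius bound for $r\ge2$.

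Dropping the requirement that components be disjoint bounds (7) by $\exp(\sum_{r\ge1}2^{-r}/r)=2$. Hence $(\mathbb EZ)^2\le\mathbb EZ^2\le2\,\mathbb EZ$. ∎

#### A.2.2 Proof of Lemma A.2

We may assume $2Np\le m$, since otherwise the claim is trivial. For $a\in\mathcal I^\pm$, put $u_a=T^{-1/2}\phi_a$. Consider

$$\sup_{\|v\|^2\le N/m}\sum_{i\in\mathcal I}\epsilon_i\big(|\langle u_{(i,-)},v\rangle|-|\langle u_{(i,+)},v\rangle|\big),\qquad\Big\|\sum_{i\in\mathcal I}\epsilon_i\big(u_{(i,-)}^{\otimes2}-u_{(i,+)}^{\otimes2}\big)\Big\|_{\rm HS}. \tag{8}$$

Each has mean at most $2N/\sqrt m$. For the first, split the supremum in two and use the Rademacher contraction inequality. For the second, use the second moment. Each changes by at most $4N/m$ when one sign changes. By McDiarmid's inequality, with probability at least $1-2e^{-p}$ both are at most $5N\sqrt{p/m}\le4\sqrt N$.

Let $E$ be the set of sign vectors for which these two bounds, $A_S\succeq T$ and $\mathcal D$ all hold. Fix $\epsilon\in E$. For $a,b\in\mathcal I^\pm$, write

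$$\Gamma_{ab}=\langle\phi_a,A_S^{-1}\phi_b\rangle=\langle u_a,Gu_b\rangle,\qquad 0\preceq G=T^{1/2}A_S^{-1}T^{1/2}\preceq I .$$

Then $\Gamma_{aa}\le N/m\le1/2$. By (F1), $\sum_{a\in S\cap\mathcal I^\pm}\Gamma_{ab}^2\le N/m$ for every $b$. We obtain three estimates.

* **Column sums.** The training examples contribute at most $\sqrt N$ to $\sum_a|\Gamma_{ab}|$. By (8) with $v=Gu_b$, the ghosts contribute at most $5\sqrt N$. So $\sum_a|\Gamma_{ab}|\le6\sqrt N$.
* **Frobenius norm.** We have $\|\Gamma\|_F=\|G^{1/2}(\sum_au_a^{\otimes2})G^{1/2}\|_{\rm HS}$. The inner sum is twice its training part plus the operator in (8). The training block of $\Gamma$ has Frobenius norm at most $\sqrt N$, so $\|\Gamma\|_F\le6\sqrt N$.
* **Entries within a pair.** By $\mathcal D$, $\sum_{i\in\mathcal I}|\Gamma_{(i,+),(i,-)}|\le4\sqrt N$.

Now let $\epsilon'\in E$ and $a,b\in\mathcal I^\pm$. By (F4), $|\langle v_a(\epsilon),\phi_b\rangle|\le2|\Gamma_{ab}|$ and $A_{S_{\epsilon'}\setminus a}\succeq T/2$. By (F2), the last factor in (5) is therefore at most $1+\sqrt{2N}\le3\sqrt N$. In view of (4) and (5), Lemma A.1 applies to $(q_i)_{i\in\mathcal I}$ with

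$$B_{ij}=\frac{12\sqrt N}\rho\sum_{a\in i^\pm,\ b\in j^\pm,\ a\ne b}|\Gamma_{ab}|,\qquad\beta=\frac{144N}\rho .$$

Take $t=\min\{\eta/8,1/(8\beta)\}$. Recall that $\ln(1+s)\ge s-s^2$ for $|s|\le1/2$. By Markov's inequality, outside an event of probability $2e^{-p}$, every $\epsilon\in E$ satisfies

$$\sum_{i\in\mathcal I}(\epsilon_iq_i-tq_i^2)\le p/t.$$

Each index outside $\mathcal I$ adds at most one to this sum, and (3) completes the proof. ∎

### A.3 Proof of Theorem 3.2

Assume $m\ge2$, the case $m=1$ being trivial. We use a second inequality on the cube, proved in Section A.3.1.

**Lemma A.3.** *Let $q:\{\pm1\}^m\to[-1,1]^m$ and $\gamma\ge1/m$, and let $E\subseteq\{\pm1\}^m$ have probability at least $e^{-p}$. Suppose that each $\epsilon\in E$ has a nonnegative matrix $B(\epsilon)$ whose diagonal entries, and whose off-diagonal entries, have average at most $\gamma$. Suppose also that*

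$$|q_i(\epsilon)-q_i(\epsilon')|\le\sum_{j:\epsilon_j\ne\epsilon_j'}\big(B_{ij}(\epsilon)+B_{ij}(\epsilon')\big)\qquad\text{for all }i\text{ and all }\epsilon,\epsilon'\in E.$$

*Then $\mathbb E\big[\frac1m\sum_i\epsilon_iq_i\,\big|\,E\big]\le14\,\psi(p\gamma)$.*

**Step 1: a reference operator.** We downweight inputs of high leverage, in the manner of Cohen et al. (2015). Let $\theta=1/(100(p+\ln m))$. For $\omega:\mathcal X\to[0,1]$, put

$$T_\omega=m\lambda I+m\,\mathbb E[\omega(X)\phi(X)^{\otimes2}].$$

The map $\omega\mapsto\min\{1,\theta/\|\phi(\cdot)\|^2_{T_\omega^{-1}}\}$ preserves order, so its iterates from $\omega\equiv1$ decrease. By dominated convergence their limit $\omega$ is a fixed point. Set

$$T=T_\omega,\qquad\tau(x)=\omega(x)\|\phi(x)\|_{T^{-1}}^2\in[0,\theta],\qquad d_0=m\,\mathbb E\tau(X)\le m\theta,\qquad d=1+d_0 .$$

Call an example *light* if $\omega(x)=1$ and *heavy* otherwise. A heavy example has $\tau(x)=\theta$.

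Let $\tilde A=m\lambda I+\sum_i\omega(x_i)\phi_i^{\otimes2}$, so that $\tilde A\preceq A_S$. Call $S$ *good* if

$$\tfrac12T\preceq\tilde A\preceq\tfrac32T\qquad\text{and}\qquad\Big|\sum_i\tau(x_i)-d_0\Big|\le\frac{d_0}2+1 .$$

By Bernstein's inequality, the second condition fails with probability at most $2e^{-p}$.

For the first condition we use the following result (Tropp, 2015, Theorem 7.7.1, applied to both signs). Let $Y_i$ be independent centered self-adjoint matrices with $\|Y_i\|\le\theta$ and $\sum\mathbb EY_i^2\preceq\Sigma$. Then, for $s\ge\|\Sigma\|^{1/2}+\theta/3$,

$$\mathbb P\Big(\Big\|\sum Y_i\Big\|\ge s\Big)\le8\,\frac{\operatorname{tr}\Sigma}{\|\Sigma\|}\exp\Big(-\frac{s^2/2}{\|\Sigma\|+\theta s/3}\Big).$$

Take $Y_i$ to be the centered version of $\omega(x_i)(T^{-1/2}\phi_i)^{\otimes2}$. Then $\sum\mathbb EY_i^2$ has norm at most $\theta$ and trace at most $\theta d_0$. Apply the inequality to finite-dimensional compressions, raising the top eigenvalue of $\Sigma$ to $\theta$, and pass to the limit. With $s=1/2$, the failure probability is at most $8d\,e^{-3/(28\theta)}\le e^{-p}$. So $S$ is good with probability at least $1-3e^{-p}$.

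A good sample has $\sum_i\tau(x_i)\le2d$, and hence at most $2d/\theta$ heavy examples. It also satisfies

$$\operatorname{tr}H=\operatorname{tr}(I-m\lambda A_S^{-1})\ge\operatorname{tr}(I-m\lambda\tilde A^{-1})=\sum_i\omega(x_i)\|\phi_i\|^2_{\tilde A^{-1}}\ge\tfrac23\sum_i\tau(x_i).$$

It follows that $d\le3\hat d$.

**Step 2: average sensitivities.** Let $f_{a\sigma}(\epsilon)=f_{S_\epsilon\setminus a,y}$, where $y$ is a maximizer in (4), selected as a function of $S_\epsilon\setminus a$ and $z_a$. For light $a$ put

$$W_a=\frac{m^2}d\,v_a^{\otimes2}+f_{a0}^{\otimes2}+f_{a1}^{\otimes2},$$

and for heavy $a$ put $W_a=0$. Let $Q_{ab}=\langle\phi_b,W_a\phi_b\rangle1\{b\text{ light}\}$. Writing $\bar a$ for the other member of the pair containing $a$, define

$$Q^*=\frac1{m^2}\sum_{a\ne b}Q_{ab}+\frac1m\sum_aQ_{a\bar a}.$$

Condition on a good $S$. For light $a$ we have $\|\phi_a\|^2_{A_S^{-1}}\le2\theta\le1/2$, so (F4) gives $A_{S\setminus a}\succeq A_S/2\succeq T/4$. By (F2),

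$$t_a:=\frac1m\operatorname{tr}(W_aA_S)\le4+\frac{8m\,\tau(x_a)}d .$$

Thus $t_a$ averages at most $20$ over $a\in S$, and has mean at most $12$ for a ghost $a$. By (F1),

$$\frac1m\sum_{b\in S}Q_{ab}\le t_a .$$

A ghost $b\ne a$ is independent of $W_a$, so

$$\mathbb E[Q_{ab}\mid S,z_a]\le\frac1m\operatorname{tr}(W_aT)\le2t_a .$$

The first term of $Q^*$ therefore has conditional mean at most $3(20+12)=96$. In the second term, the training examples $a$ contribute at most $40$. The ghosts are i.i.d., so their contribution equals $\mathbb E\big[\frac1m\sum_{b\in S}Q_{ab}\mid S\big]$ for any one ghost $a$, which is at most $12$. Hence $\mathbb E[Q^*\mid S]\le148$.

By the inequalities of Markov and Chebyshev, the following hold together with conditional probability at least $1-\frac18-\frac18-\frac14=\frac12$:

$$Q^*\le1200,\qquad\#\{\text{heavy ghosts}\}\le8d/\theta,\qquad F'\ge m\bar{\mathfrak R}-\sqrt m . \tag{9}$$

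**Step 3: the cube.** Now fix the $2m$ examples. Let $\mathcal I$ index the pairs with two light members, and fix the signs outside $\mathcal I$. Let $\epsilon,\epsilon'$ differ exactly on $J\subseteq\mathcal I$, and let $a\in\mathcal I^\pm$. Evaluate both maxima in (4) at the maximizer for $\epsilon$, and use (5) with the two sign vectors interchanged:

$$\begin{aligned}\Psi_{a\sigma}(\epsilon)-\Psi_{a\sigma}(\epsilon')&\le\frac1\rho\sum_{b\in J^\pm\setminus a}|\langle v_a(\epsilon'),\phi_b\rangle|\big(1+|\langle f_{a\sigma}(\epsilon),\phi_b\rangle|\big)\\&\le\frac{\sqrt d}{\rho m}\sum_{b\in J^\pm\setminus a}\big(1+Q_{ab}(\epsilon)+Q_{ab}(\epsilon')\big).\end{aligned}$$

The second line uses $|s|(1+|r|)\le\frac{\sqrt d}m\big(\frac{m^2s^2}d+1+r^2\big)$. That line is symmetric in $\epsilon$ and $\epsilon'$, so it also bounds the absolute difference. Hence $(q_i)_{i\in\mathcal I}$ satisfies the difference condition of Lemma A.3 with

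$$B_{ij}=\frac{2\sqrt d}{\rho m}\sum_{a\in i^\pm,\ b\in j^\pm,\ a\ne b}(1+Q_{ab}).$$

Pad to $m$ coordinates with zero functions and with dummy signs on which nothing depends. When $Q^*\le1200$, both averages of $B$ are at most $\gamma=5000\sqrt d/(\rho m)$, and $\gamma\ge1/m$. Consequently the event

$$E=\Big\{Q^*\le1200,\ \sum_{i\in\mathcal I}\epsilon_iq_i>14\,m\,\psi(p\gamma)\Big\}$$

has probability less than $e^{-p}$, since otherwise it would contradict Lemma A.3. This bound also holds unconditionally.

Suppose that $S$ is good and that

$$\bar{\mathfrak R}>\hat{\mathfrak R}^\rho+\Lambda+14\,\psi(p\gamma)+\frac{10d}{m\theta}+\frac1{\sqrt m}.$$

Under (9) we have $m-|\mathcal I|\le10d/\theta$, so (3) shows that $E$ occurs. Such samples $S$ therefore have probability at most $2e^{-p}$. The theorem follows from $d\le3\hat d$ and the bounds $\psi(u)\ge\sqrt u$ and $\psi(Cu)\le\sqrt C\,\psi(u)$ for $C\ge1$. ∎

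#### A.3.1 Proof of Lemma A.3

We reveal coordinates in random order and use the entropy chain rule, a device familiar from correlation rounding (Raghavendra and Tan, 2012). We may assume $p\gamma<1/2$, since otherwise the bound exceeds one.

Let $\epsilon$ be uniform on $E$, and let $\pi$ be an independent uniform permutation. Define

$$\mathcal F_k=\sigma(\pi,\epsilon_{\pi(k+1)},\dots,\epsilon_{\pi(m)}),\quad\chi=q_{\pi(1)}(\epsilon),\quad\chi_k=\mathbb E[\chi|\mathcal F_k],\quad\mu_k=\mathbb E[\epsilon_{\pi(1)}|\mathcal F_k].$$

We must bound $\mathbb E\,\epsilon_{\pi(1)}\chi$.

The law of $\epsilon$ has relative entropy at most $p$ with respect to the uniform law on the cube. The chain rule and Pinsker's inequality give

$$\sum_k\mathbb E\big(\mathbb E[\epsilon_{\pi(k)}|\mathcal F_k]\big)^2\le2p.$$

Interchanging $\pi(1)$ and $\pi(k)$ turns this into $\sum_k\|\mu_k\|_2^2\le2p$. Also $\|\mu_k\|_2$ is nonincreasing in $k$.

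Let $\epsilon'$ be a conditionally independent copy of $\epsilon$ given $\mathcal F_k$. The two vectors differ only on $\pi(1),\dots,\pi(k)$, and each of them separately is independent of $\pi$. Therefore

$$\mathbb E|\chi-\chi_k|\le2\,\mathbb E\sum_{l\le k}B_{\pi(1)\pi(l)}(\epsilon)\le2k\gamma,\qquad\|\chi-\chi_k\|_2^2\le4k\gamma .$$

Put $k_s=2^s\lceil p\rceil$, and let $r\ge0$ be the largest index with $k_r\le1/\gamma$. In particular $k_r\le m$. Since $\mathbb E\mu_{k_{s+1}}\chi=\mathbb E\mu_{k_s}\chi_{k_{s+1}}$, telescoping gives

$$\begin{aligned}\mathbb E\,\epsilon_{\pi(1)}\chi&=\mathbb E\,\epsilon_{\pi(1)}(\chi-\chi_{k_0})+\sum_{s<r}\mathbb E\,\mu_{k_s}(\chi-\chi_{k_{s+1}})+\mathbb E\,\mu_{k_r}\chi\\&\le4p\gamma+\sum_{s\le r}\sqrt{8k_s\gamma}\,\|\mu_{k_s}\|_2 .\end{aligned}$$

For the last term we used $2k_r\gamma>1$. By monotonicity, $\sum_sk_s\|\mu_{k_s}\|_2^2\le2\sum_k\|\mu_k\|_2^2\le4p$. Cauchy–Schwarz now gives the bound $4p\gamma+\sqrt{32p\gamma(r+1)}$. As $r\le\log_2(1/(p\gamma))$, this is at most $14\,\psi(p\gamma)$. ∎

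### A.4 Proof of Theorem 3.3

**Part 1.** Let $\mathcal Y=[0,1]^m$. Let $\ell(y,y')$ be $1$ if the first coordinate of $y'$ is not among the coordinates of $y$, and $0$ otherwise. Draw $Y$ uniformly and independently of $X$. Then $\mathfrak R=1$.

Almost surely the training labels have distinct first coordinates, so $(\ell(y,y_j))_{j\le m}$ ranges over all of $\{0,1\}^m$. The score $\hat R_S(y|x_i)=\sum_jH_{ij}\ell(y,y_j)$ can thus be minimized one term at a time. Requiring $\ell(y,y_i)=1$ raises its minimum by exactly $H_{ii}$. Hence $L_S^\rho(z_i)=\max\{0,1-H_{ii}/\rho\}$, and $\hat{\mathfrak R}^\rho=1-\Lambda$.

**Part 2.** Apply part 1 with $X$ uniform on $m^2$ points and $k(x,x')=\kappa1\{x=x'\}$. With probability at least $1/2$ the inputs are distinct. Then $H_{ii}=D/(D+m)$, so the gap is at least $\frac12\min\{1,D/(\rho m)\}$.

Alternatively, let $Y$ be uniform on $\{0,1\}$ and $\ell(y,y')=y'$. The gap is $\frac12-\frac1m\sum_iy_i$. By the Paley–Zygmund inequality and symmetry, it is at least $1/(4\sqrt m)$ with probability at least $3/32$. Choose whichever of the two problems gives the larger bound.

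**Part 3.** The construction uses Hadamard weights to amplify a rare fluctuation of the labels by a factor of order $\sqrt D$.

*The problem.* Let $U$ be the symmetric $D\times D$ Sylvester–Hadamard matrix divided by $\sqrt D$. Then $P=(I+U)/2$ is a projection. Its off-diagonal entries are $\pm1/(2\sqrt D)$, and its diagonal entries are $(1\pm D^{-1/2})/2$.

Let $X=(c,u)$ be uniform on $\mathcal X=[D]\times[0,1]$, and call $c$ its cell. Take $k((c,u),(c',u'))=\kappa P_{cc'}$. For an integer $M$ chosen below, let $\mathcal Y=[M]\times\mathcal X\times\{0,1\}^M$. The label is $Y=(1,X,\xi)$, with $\xi$ uniform and independent of $X$. The loss is

$$\ell\big((s,(c,u),\cdot),(\cdot,(c',u'),\xi)\big)=\frac14-\frac{1-\xi_s/4}{8\sqrt D\,P_{cc'}}+\frac{\xi_s}2\,1\{(c,u)=(c',u')\}\in[0,1].$$

Ties at $x$ are broken in favor of an output whose second component is $x$, if there is one.

*A rare event.* Let $Z_s=\sum_j\xi_s^{(j)}$, where $\xi^{(j)}$ belongs to the $j$th training label. These are independent $\mathrm{Bin}(m,1/2)$ variables. For large $m$, put

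$$\alpha=\mathbb P(Z_1\le m/4),\qquad M=\lfloor1/(2\alpha)\rfloor,\qquad n=\lceil64\rho m/\sqrt D\rceil\le m/8.$$

Consider the event that the training inputs are distinct, every cell contains $m/D$ of them, some $s^*$ has $Z_{s^*}\le m/4-n$, and all other $s$ have $Z_s>m/4$.

Equal cell counts are the most likely counts, so they have probability at least $(m+1)^{-D}$. Ratios of successive binomial probabilities give $\alpha\le\frac32\mathbb P(Z_1=m/4)$ and $\mathbb P(Z_1=m/4-n)\ge8^{-n}\mathbb P(Z_1=m/4)$. Since $M\alpha\in[1/4,1/2]$, the event has probability at least

$$(m+1)^{-D}M(1-\alpha)^{M-1}\,\mathbb P(Z_1=m/4-n)\ge\frac{(m+1)^{-D}8^{-n}}{12}\ge e^{-200\rho m/\sqrt D}$$

for large $m$. We show that the gap is at least $1/10$ on this event.

*The scores.* Let $x$ lie in cell $c$, and let $c_j$ be the cell of $x_j$. Because $P^2=P$, the vector $[k(x,x_j)]_j$ is an eigenvector of $K$ with eigenvalue $m\lambda$. Hence $w_j(x)=\frac D{2m}P_{cc_j}$.

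Measure scores in units of $\sqrt D/(16m)$, omitting a constant common to all outputs. An output with first two components $(s,(c',u))$ has score

$$-\sum_j\big(1-\xi_s^{(j)}/4\big)\frac{P_{cc_j}}{P_{c'c_j}}+\zeta ,$$

where $\zeta$ comes from the indicator in the loss and vanishes unless $(c',u)$ is a training input.

* If $c'=c$, the score is $-m+Z_s/4+\zeta$, and $\zeta\ge0$.
* If $c'\ne c$, then $|\zeta|\le2$. The ratio $P_{ce}/P_{c'e}$ has absolute value at most $\sqrt D+1$ for $e=c$, and at most $1$ for $e=c'$. For the other cells $e$ it is $\pm1$, and these values sum to at most $2$ in absolute value because the rows of $U$ are orthogonal. The score is thus at least $-\frac mD(\sqrt D+4)-\frac m4-2\ge-\frac m2$.

The minimum score is therefore $-m+Z_{s^*}/4\le-3m/4$. Every output with $(s,c')\ne(s^*,c)$ exceeds it by at least $n/4$ units, which is at least $\rho$. Such outputs contribute at most $0$ to the maximum that defines the ramp loss.

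*The gap.* Since $P_{cc}>0$, it follows that $L^\rho_S(z_j)\le\frac14+\frac12\xi^{(j)}_{s^*}$. Hence $\hat{\mathfrak R}^\rho\le3/8$. At any $x$ outside the training set, the prediction has first two components $(s^*,x)$. Therefore

$$\mathfrak R\ge\frac12-\max_c\frac1{8\sqrt D\,P_{cc}}\ge\frac12-\frac1{124},$$

and the gap exceeds $1/10$. ∎
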